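# Convex Knowledge Base Embeddings: Faithfulness, Dimension and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex geometric models represent the concepts and roles of a knowledge base by convex regions. Bourgaux et al. (2024) classify them as complete for normalized $\mathcal{ELHI}_\bot$ and conjecture that they can always be chosen strongly faithful. We refute both statements and show that it is undecidable which satisfiable knowledge bases have a convex model. We then determine the properties of all eight standard fragments of $\mathcal{ELHI}_\bot$. Strong faithfulness holds exactly for those without inverse roles, and it holds for the whole language if the top concept may be a polytope. In both cases $n+2$ dimensions suffice for $n$ concept names, whatever the number of roles and individuals. This bound is optimal for every $n\ge 3$.

## 1 Introduction

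Region-based embeddings of a knowledge base (KB) turn individuals into vectors and axioms into constraints between regions. The regions are usually convex, and the *convex geometric models* of Gutiérrez-Basulto and Schockaert (2018) impose no further restriction on their shape. Which KBs have such a model? When can it satisfy exactly the consequences of the KB? How many dimensions does this take?

Bourgaux et al. (2024) give a framework for the first two questions. They relate completeness, full expressiveness and the faithfulness notions of Özçep, Leemhuis, and Wolter (2020), and they classify nine embedding methods. Their Table 4 lists convex models as complete for normalized $\mathcal{ELHI}_\bot$. It conjectures that they are also fully TBox-expressive and able to be strongly faithful for this language.

The closest positive result is due to Lacerda, Ozaki, and Guimarães (2024). For normalized $\mathcal{ELH}$, they build strongly faithful convex models of dimension $|\mathsf{N_I}|+|\mathsf{N_C}|+|\mathsf{N_R}|\cdot|\Delta|$, where $\Delta$ is the domain of a canonical model. Later work concerns boxes. Lourenço et al. (2026) obtain strong faithfulness for DL-Lite$^{\mathcal H}$ under a different semantics, and Leemhuis and Kutz (2025) derive limitations of box semantics from Helly's property. To our knowledge, the conjecture has remained open.

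We settle it, and correct and sharpen the classification.

- The conjecture fails for a TBox of four $\mathcal{ELI}$ axioms, and completeness fails for $\mathcal{ELI}_\bot$ (Example 1).
- The existence of a convex model is undecidable, and so is the existence of a strongly faithful one (Theorem 1).
- Strong faithfulness holds for a decidable class of KBs that includes $\mathcal{ELH}_\bot$. It holds for all of $\mathcal{ELHI}_\bot$ if $\top$ need not denote the whole space (Theorem 2).
- In both positive cases, the worst-case dimension is exactly $|\mathsf{N_C}|+2$ when $|\mathsf{N_C}|\ge3$ (Theorems 2 and 3).

Section 2 fixes the definitions. Sections 3 and 4 present the negative and positive results, Section 5 gives the resulting classification, and Section 6 concludes. The appendix contains the proofs.

## 2 Basic Definitions

### 2.1 Description Logic Knowledge Bases

A signature consists of finite sets $\mathsf{N_C},\mathsf{N_R},\mathsf{N_I}$ of concept, role and individual names. We put $n=|\mathsf{N_C}|$. A *role* $R$ is a role name $r$ or an inverse $r^-$. As in Bourgaux et al. (2024), the normalized $\mathcal{ELHI}_\bot$ axioms are
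$$A\sqsubseteq B,\qquad A\sqcap A'\sqsubseteq B,\qquad \exists R.A\sqsubseteq B,\qquad A\sqsubseteq\exists R.B,\qquad r\sqsubseteq R,$$
where $A,A'\in\mathsf{N_C}\cup\{\top\}$ and $B\in\mathsf{N_C}\cup\{\bot\}$. Allowing or forbidding role inclusions ($\mathcal H$), inverses ($\mathcal I$) and $\bot$ gives eight languages. They are normalized unless we say otherwise.

A KB $\mathcal K=\mathcal T\cup\mathcal A$ consists of a finite set $\mathcal T$ of axioms (the TBox) and a finite set $\mathcal A$ of assertions $A(a)$ and $r(a,b)$ (the ABox). A *sentence* is an axiom or an assertion. Interpretations, satisfiability and entailment are classical. KBs and negated sentences translate into two-variable logic, so entailment is decidable and every non-entailment has a finite countermodel (Mortimer 1975).

### 2.2 Convex Models and Their Properties

**Definition 1 (Convex model).** A *relativized model* of $\mathcal K$ of dimension $d$ is a classical model $E$ whose domain $E(\top)$ is a convex subset of $\mathbb R^d$, and in which all $E(A)\subseteq\mathbb R^d$ and $E(r)\subseteq\mathbb R^{2d}$ are convex. It is a *convex model* if $E(\top)=\mathbb R^d$.

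Convex models are exactly the models under the semantics $\models_{conv}$ of Bourgaux et al. Regions need not be closed or bounded.

A model of $\mathcal K$ is *strongly TBox-, ABox-* or *KB-faithful* if every axiom, assertion or sentence of the language, respectively, that it satisfies is entailed by $\mathcal K$. A class of models is:

- *complete* if it contains a model of every satisfiable KB;
- *able to be strongly faithful*, in one of the three senses, if that model can be chosen strongly faithful in that sense;
- *fully KB-expressive* if, for every satisfiable $\mathcal K$ and finite set $\mathcal K'$ of sentences not entailed by $\mathcal K$, it contains a model of $\mathcal K$ that falsifies every member of $\mathcal K'$.

Full *TBox-* and *ABox-expressiveness* restrict $\mathcal K,\mathcal K'$ to TBoxes and ABoxes. Each ability implies the corresponding form of expressiveness.

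Since our models are classical interpretations, they exist only for satisfiable KBs (*soundness*). They satisfy all consequences of the KB (*entailment closure*) and only sentences consistent with it (*weak faithfulness*). The ability and guarantee versions of the last two properties also require a model to exist, so here they are equivalent to completeness.

## 3 Absence of Completeness and Faithfulness

For $X\subseteq\mathbb R^d$, let
$$\operatorname{lin}X=\{v\mid X+\lambda v=X\text{ for all }\lambda\in\mathbb R\},$$
which is a linear subspace. The negative results rest on the TBox
$$\mathcal G(A,P,r)=\{\top\sqsubseteq\exists r.A,\quad \exists r.P\sqsubseteq P,\quad \exists r^-.P\sqsubseteq P\}.$$
It says that every element has an $r$-successor in $A$, and that no $r$-edge enters or leaves $P$. In a convex model, the edges into $A$ then induce an affine bijection modulo $\operatorname{lin}E(P)$.

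**Lemma 1.** *Every $d$-dimensional convex model $E$ of $\mathcal G(A,P,r)$ satisfies $E(A)+\operatorname{lin}E(P)=\mathbb R^d$.*

**Example 1.** Let $\mathcal T_0=\mathcal G(A,P,r)\cup\{P\sqsubseteq A\}$. In every convex model of $\mathcal T_0$,
$$E(P)\neq\emptyset\quad\text{implies}\quad E(A)=\mathbb R^d.\tag{1}$$
To see this, take $p\in E(P)$ and any $z$. By Lemma 1, $2z-p=x+v$ with $x\in E(A)$ and $v\in\operatorname{lin}E(P)$. Then $p+v\in E(P)\subseteq E(A)$, and $z$ is the midpoint of $x$ and $p+v$.

Consequently,
$$\mathcal K_0=\mathcal T_0\cup\{A\sqcap B\sqsubseteq\bot,\ P(a),\ B(b)\}$$
has no convex model in any dimension. Yet it has a classical model on $\{1,2,3\}$: take $a=1$, $b=3$, $P=\{1\}$, $A=\{1,2\}$, $B=\{3\}$ and $r=\{(1,1),(2,2),(3,2)\}$.

*Remark 1.* Bourgaux et al. derive completeness from Corollary 1 of Gutiérrez-Basulto and Schockaert (2018), which concerns quasi-chained rules. Example 1 affects only the transfer to description logic. When $\top\sqsubseteq\exists r.A$ is written as a rule with body atom $\top(x)$, nothing forces the region of that predicate to be $\mathbb R^d$.

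One might hope for an effective description of the KBs on which convex models fail. However, Lemma 1 and the next lemma allow a KB to force its regions to be subspaces, and then to express equations between them.

**Lemma 2.** *Let $X,Y,Z\subseteq\mathbb R^d$ be non-empty convex sets with $X\cap Y=X\cap Z=Y\cap Z$ and*
$$Y+\operatorname{lin}X=Z+\operatorname{lin}X=Y+\operatorname{lin}Z=\mathbb R^d.$$
*Then $X$ is an affine subspace.*

**Theorem 1 (Undecidability).** *Let the signature be part of the input.*

1. *It is undecidable whether a satisfiable $\mathcal{ELI}_\bot$ KB has a convex model.*
2. *It is undecidable whether an $\mathcal{ELI}$ KB has a strongly KB-faithful convex model.*
3. *Among $\mathcal{ELI}_\bot$ KBs with a convex model, no computable function of the KB bounds the least dimension of such a model.*

## 4 Faithful Models and Their Dimension

Example 1 propagates information along a role that is defined on the whole space. We can exclude this by restricting the KB or by relativizing the domain.

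**Definition 2 (Tame KB).** A role $R$ is *total* in $\mathcal K$ if $\mathcal K\models\top\sqsubseteq\exists R.\top$. A satisfiable KB is *tame* if no inverse $r^-$ is total in it and it contains no axiom $\exists r^-.A\sqsubseteq B$ with $r$ total.

Tameness is decidable, and every satisfiable KB without total roles is tame. So is every satisfiable $\mathcal{ELH}_\bot$ KB. Indeed, a model of such a KB remains a model when we add a copy of an element with the same concept names and outgoing edges but no incoming edges. Hence no inverse is total.

**Theorem 2 (Upper bound).** *Let $\mathcal K$ be a satisfiable $\mathcal{ELHI}_\bot$ KB.*

1. *$\mathcal K$ has a strongly KB-faithful relativized model of dimension $n+2$ whose regions are polytopes.*
2. *If $\mathcal K$ is tame, it has a strongly KB-faithful convex model of dimension $n+2$.*

*If faithfulness is not required, dimension $n$ suffices in both cases.*

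Taking convex hulls of a finite model is an idea of Gutiérrez-Basulto and Schockaert, and indicator coordinates for concept names are used by Lacerda et al. We replace all coordinates for roles and individuals by a single parabola. For tame KBs, we extend the model to $\mathbb R^{n+2}$ by letting the new points imitate an element of least type.

No dimension can be saved, even with a relativized domain.

**Theorem 3 (Lower bound).** *For every $n\ge3$, the following exist over a signature with $n$ concept names and $O(n)$ other names:*

1. *an $\mathcal{EL}$ KB whose strongly ABox-faithful relativized models all have dimension at least $n+2$;*
2. *a satisfiable $\mathcal{EL}_\bot$ KB whose relativized models all have dimension at least $n$.*

## 5 Properties of Convex Geometric Models

**Theorem 4.** *Table 1 holds over every signature with at least three concept names, one role name and two individual names.*

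| Property | Convex: $\mathcal{EL}$, $\mathcal{ELH}$, $\mathcal{EL}_\bot$, $\mathcal{ELH}_\bot$ | Convex: $\mathcal{ELI}$, $\mathcal{ELHI}$ | Convex: $\mathcal{ELI}_\bot$, $\mathcal{ELHI}_\bot$ | Relativized: all eight |
|---|:-:|:-:|:-:|:-:|
| Soundness, full ABox-expressiveness | ✓ | ✓ | ✓ | ✓ |
| Completeness, entailment closure, weak faithfulness | ✓ | ✓ | ✗ | ✓ |
| Ability to be strongly ABox-, TBox-, KB-faithful | ✓ | ✗ | ✗ | ✓ |
| Full TBox-, KB-expressiveness | ✓ | ✗ | ✗ | ✓ |

*Table 1: Each entry applies to every property in its row.*

The last two rows agree, in line with Theorem 2 of Bourgaux et al.: for *finite* languages, full KB-expressiveness is equivalent to the ability to be strongly KB-faithful. Convex models themselves show that finiteness cannot be dropped from that theorem.

**Proposition 1 (Infinite languages).** *Allow arbitrarily nested concepts in axioms, over a signature with a concept name and a role name. Convex models for $\mathcal{ELH}_\bot$ and relativized models for $\mathcal{ELHI}_\bot$ are then fully KB-expressive. However, already for $\mathcal{EL}$, the empty KB has no strongly TBox-faithful model of either kind.*

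Bourgaux et al. use Helly's theorem to exclude faithfulness in a given dimension. Proposition 1 applies it under an existential restriction, so that a single KB excludes all dimensions.

## 6 Conclusion and Perspectives

The interpretation of $\top$ decides how much convex regions can represent. If it may be a polytope, every satisfiable normalized $\mathcal{ELHI}_\bot$ KB has an exact representation in $|\mathsf{N_C}|+2$ dimensions. If it must be the whole space, even the existence of a model is undecidable. This suggests that methods supporting inverse roles should learn a region for $\top$.

Our bounds concern dimension, and the polytopes may have many vertices. It remains to determine how succinctly faithful regions of optimal dimension can be described.

## References

Bourgaux, C.; Guimarães, R.; Koudijs, R.; Lacerda, V.; and Ozaki, A. 2024. Knowledge base embeddings: Semantics and theoretical properties. In *Proceedings of KR*.

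Bridson, M. R., and Wilton, H. 2015. The triviality problem for profinite completions. *Inventiones Mathematicae* 202.

Gutiérrez-Basulto, V., and Schockaert, S. 2018. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *Proceedings of KR*.

Herrmann, C.; Tsukamoto, Y.; and Ziegler, M. 2016. On the consistency problem for modular lattices and related structures. arXiv:1607.03315.

Kühne, L., and Yashfe, G. 2022. Representability of matroids by c-arrangements is undecidable. *Israel Journal of Mathematics* 252.

Lacerda, V.; Ozaki, A.; and Guimarães, R. 2024. Strong faithfulness for ELH ontology embeddings. *Transactions on Graph Data and Knowledge* 2(3).

Leemhuis, M., and Kutz, O. 2025. Understanding the expressive capabilities of knowledge base embeddings under box semantics. In *Proceedings of NeSy*, PMLR 284.

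Lourenço, B. F.; Morgan, H.; Ozaki, A.; Pavlović, A.; and Sallinger, E. 2026. BoxLitE: A faithful knowledge base embedding based on convex optimization. In *Proceedings of KR*.

Mortimer, M. 1975. On languages with two variables. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21.

Özçep, Ö. L.; Leemhuis, M.; and Wolter, D. 2020. Cone semantics for logics with negation. In *Proceedings of IJCAI*.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

## A Proofs for Section 3

We write $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{cl}$ and $\operatorname{ri}$ for convex hull, affine hull, closure and relative interior. We use the following facts about non-empty convex sets in finite dimension (Rockafellar 1970, Theorems 6.1, 6.2, 6.5 and 6.6).

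- **(R1)** $\operatorname{ri}X\ne\emptyset$, and the midpoint of a point of $\operatorname{ri}X$ and a point of $\operatorname{cl}X$ lies in $\operatorname{ri}X$.
- **(R2)** If $\operatorname{ri}X\cap\operatorname{ri}Y\neq\emptyset$, then $\operatorname{ri}(X\cap Y)=\operatorname{ri}X\cap\operatorname{ri}Y$ and $\operatorname{cl}(X\cap Y)=\operatorname{cl}X\cap\operatorname{cl}Y$.
- **(R3)** $L(\operatorname{ri}X)=\operatorname{ri}L(X)$ for every linear map $L$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $N=\operatorname{lin}E(P)$ and $\rho=E(r)\cap(\mathbb R^d\times E(A))$. The set $\rho$ is convex, its first projection is $\mathbb R^d$, and
$$x\in E(P)\iff y\in E(P)\qquad\text{for all }(x,y)\in\rho.$$
Let $S$ be the linear subspace parallel to $\operatorname{aff}\rho$.

*Claim: if $(v,w)\in S$ and $w\in N$, then $v\in N$.* Take any $x\in\mathbb R^d$. By (R3), there is $y$ with $(x,y)\in\operatorname{ri}\rho$. For all sufficiently small $|\lambda|$ we have $(x+\lambda v,y+\lambda w)\in\rho$, and so
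$$x+\lambda v\in E(P)\iff y+\lambda w\in E(P)\iff y\in E(P)\iff x\in E(P).$$
Membership in $E(P)$ is thus locally constant on every line of direction $v$. Lines are connected, so it is constant on each of them. This proves the claim.

Let $Q=\mathbb R^d/N$, and let $\bar S$ be the image of $S$ in $Q\times Q$. The first projection $\bar S\to Q$ is surjective, so $\dim\bar S\ge\dim Q$. The second is injective by the claim, so $\dim\bar S\le\dim Q$. Both are therefore bijective. The image of $\rho$ in $Q\times Q$ lies in a translate of $\bar S$, which is the graph of an affine bijection $f:Q\to Q$.

Given $z\in\mathbb R^d$, choose $x$ with $f(x+N)=z+N$, and then $y$ with $(x,y)\in\rho$. We obtain $y\in E(A)$ and $z\in y+N$. ∎

**Proof of Lemma 2.** Let $W$ be the common pairwise intersection. By (R3) applied to quotient maps, every coset of $\operatorname{lin}X$ meets both $\operatorname{ri}Y$ and $\operatorname{ri}Z$, and every coset of $\operatorname{lin}Z$ meets $\operatorname{ri}Y$. The sets $\operatorname{ri}X$ and $\operatorname{cl}X$ are unions of cosets of $\operatorname{lin}X$, and likewise for $Z$. Hence the three relative interiors meet pairwise. By (R2), any two of them intersect in $\operatorname{ri}W$, and any two of the closures intersect in $\operatorname{cl}W$.

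Let $x\in\operatorname{cl}X$. In the coset $x+\operatorname{lin}X\subseteq\operatorname{cl}X$, choose $y\in\operatorname{ri}Y$ and $z\in\operatorname{ri}Z$. Both lie in $\operatorname{cl}W=\operatorname{cl}Y\cap\operatorname{cl}Z$. By (R1), their midpoint lies in
$$\operatorname{ri}Y\cap\operatorname{ri}Z=\operatorname{ri}W\subseteq\operatorname{ri}X.$$
The midpoint is in the same coset as $x$, so $x\in\operatorname{ri}X$. Thus $X$ is both open and closed in $\operatorname{aff}X$, which gives $X=\operatorname{aff}X$. ∎

### A.2 Proof of Theorem 1

A *system* is a finite set of equations $Z=X\oplus Y$ between variables, with two distinguished variables $X_0,Y_0$. A *solution* in $\mathbb R^d$ assigns linear subspaces to the variables so that $Z=X+Y$ and $X\cap Y=\{0\}$ for each equation. It is *separating* if $X_0\not\subseteq Y_0$.

The next lemma uses the classical von Staudt encoding, as do the related undecidability results of Herrmann, Tsukamoto, and Ziegler (2016) and Kühne and Yashfe (2022). We include a proof because only direct sums are available to us.

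**Lemma 3.** *It is undecidable whether a system has a separating solution in some $\mathbb R^d$.*

**Proof.** It is undecidable whether a finitely presented group has a non-trivial homomorphism into $\mathrm{GL}_m(\mathbb R)$ for some $m$ (Bridson and Wilton 2015, Theorem A and its reformulation in their introduction). Add generators for the identity $e$, for inverses and for prefixes of relators. We may then assume that all relations have the form $gh=k$ for generators $g,h,k$, and that they include $eg=g$ and $ge=g$ for every generator $g$.

Take the equation $U=U_{12}\oplus U_3$. For $ij\in\{12,23,13\}$ and each generator $g$, add
$$U_{ij}=U_i\oplus U_j,\qquad U_{ij}=X^g_{ij}\oplus U_i,\qquad U_{ij}=X^g_{ij}\oplus U_j.$$
These equations say that $U_1,U_2,U_3$ are independent and that $X^g_{ij}=\{u-f^g_{ij}(u)\mid u\in U_i\}$ for an isomorphism $f^g_{ij}:U_i\to U_j$.

For each relation $gh=k$, add fresh variables $W,W'$ and the equations
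$$W=X^h_{12}\oplus X^g_{23},\qquad W=X^k_{13}\oplus W'.$$
The first sum is automatically direct, so suitable $W,W'$ exist iff $X^k_{13}\subseteq X^h_{12}+X^g_{23}$. Comparing components in $U_1,U_2,U_3$, this holds iff $f^k_{13}=f^g_{23}\circ f^h_{12}$.

Given a solution, identify $U_1,U_2,U_3$ so that $f^e_{12}$ and $f^e_{23}$ are identities. The relations $eg=g$ and $ge=g$ give $f^g_{12}=f^g_{13}=f^g_{23}$. Hence $g\mapsto f^g_{12}$ defines a representation of the group. Conversely, every representation on $\mathbb R^m$ gives a solution in $(\mathbb R^m)^3$.

In either direction, $g$ acts non-trivially iff $X^g_{12}\not\subseteq X^e_{12}$. Testing $(X_0,Y_0)=(X^g_{12},X^e_{12})$ for each generator would therefore decide the group problem. ∎

**The reduction.** Given a system $\Sigma$, form $\Sigma^+$ by adding, for each variable $X$ of $\Sigma$, fresh variables $X',X'',X^+$ and the equations
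$$X^+=X'\oplus X,\qquad X^+=X''\oplus X,\qquad X^+=X'\oplus X''.\tag{2}$$
For every variable $X$ of $\Sigma^+$, use a concept name $X$ and a role name $r_X$. The $\mathcal{ELI}$ KB $\mathcal K_\Sigma$ consists of:

- the assertions $X(o)$ for all variables $X$, and the assertion $Y_0(b)$;
- for each equation $Z=X\oplus Y$ of $\Sigma^+$, the axioms $Z\sqsubseteq X$, $Z\sqsubseteq Y$, $X\sqcap Y\sqsubseteq Z$ and $\mathcal G(X,Y,r_Y)$.

*Claim: $\mathcal K_\Sigma$ has a convex model falsifying $X_0(b)$ iff $\Sigma$ has a separating solution.*

Let $E$ be such a model of dimension $d$, translated so that $E(o)=0$. By Lemma 1, each equation $Z=X\oplus Y$ of $\Sigma^+$ gives
$$E(Z)=E(X)\cap E(Y),\qquad E(X)+\operatorname{lin}E(Y)=\mathbb R^d.$$
For a variable $X$ of $\Sigma$, the equations (2) let us apply Lemma 2 to $E(X),E(X'),E(X'')$. Since $0\in E(X)$, it follows that $E(X)$ is a linear subspace, and so $\operatorname{lin}E(X)=E(X)$. The assignment $X\mapsto E(X)^\perp$ therefore solves $\Sigma$ in $\mathbb R^d$. It is separating because $E(b)\in E(Y_0)\setminus E(X_0)$.

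Conversely, take a separating solution in $\mathbb R^d$. We solve $\Sigma^+$ in $\mathbb R^{2d}$ by assigning to $X,X',X'',X^+$ the spaces
$$X\times\{0\},\qquad \{0\}\times X,\qquad \{(x,x)\mid x\in X\},\qquad X\times X.$$
Let $E$ map each concept name to the orthogonal complement of its space. Put $E(o)=0$, choose $E(b)\in E(Y_0)\setminus E(X_0)$, and let $E(r_Y)=\{(x,y)\mid x-y\in E(Y)\}$.

For each equation $Z=X\oplus Y$ we have $E(Z)=E(X)\cap E(Y)$ and $E(X)+E(Y)=\mathbb R^{2d}$. The latter gives every point an $r_Y$-successor in $E(X)$. Moreover, no $r_Y$-edge enters or leaves $E(Y)$. This proves the claim.

**Item 1.** Let $\mathcal K_\Sigma^\bot=\mathcal K_\Sigma\cup\{B(b),\,B\sqcap X_0\sqsubseteq\bot\}$ with $B$ fresh. As $B$ may be interpreted by $\{E(b)\}$, this KB has a convex model iff $\Sigma$ has a separating solution. Lemma 3 gives undecidability. Unsatisfiable KBs can be recognized and have no convex model, so the problem remains undecidable on satisfiable ones.

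**Item 2.** Consider the finitely many $\mathcal{ELI}$ KBs $\mathcal K'\supseteq\mathcal K_\Sigma$ over the same signature with $\mathcal K'\not\models X_0(b)$. They can be listed effectively. A strongly KB-faithful convex model of any of them is a model of $\mathcal K_\Sigma$ that falsifies $X_0(b)$.

Conversely, let $E$ be a convex model of $\mathcal K_\Sigma$ falsifying $X_0(b)$. The set of $\mathcal{ELI}$ sentences true in $E$ is a KB on the list, and $E$ is a strongly KB-faithful model of it. An algorithm for Item 2 would thus contradict the claim and Lemma 3.

**Item 3.** A $d$-dimensional convex model of $\mathcal K_\Sigma^\bot$ gives a separating solution in $\mathbb R^d$. Represent subspaces as column spaces of $d\times d$ matrices. For each $d$, the existence of such a solution is then a first-order statement over the real field, and hence decidable (Tarski 1951). A computable bound on $d$ would contradict Lemma 3. ∎

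## B Proofs for Section 4

### B.1 Proof of Theorem 2

A concept is *basic* if it has the form $A$, $A\sqcap B$ or $\exists R.A$ with $A,B\in\mathsf{N_C}\cup\{\top,\bot\}$. A basic concept $C$ is *universal* if $\mathcal K\models\top\sqsubseteq C$.

**Lemma 4.** *Let $\mathcal K=\mathcal T\cup\mathcal A$ be satisfiable. There is a finite model $\mathcal I_1$ of $\mathcal K$ that falsifies every sentence not entailed by $\mathcal K$. There is also a finite model $\mathcal I_0$ of $\mathcal T$ with an element $t$ whose basic concepts are exactly the universal ones.*

**Proof.** In a direct product, membership in a basic concept or a role holds iff it holds in every factor. Hence products preserve models of $\mathcal K$. Disjoint unions preserve models of $\mathcal T$.

For $\mathcal I_1$, take the product of a finite model of $\mathcal K$ with one finite countermodel for each non-entailed assertion. Then add a disjoint finite countermodel for each non-entailed axiom, keeping the individual names in the product.

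For $\mathcal I_0$, choose for each non-universal basic $C$ a finite model of $\mathcal K$ and an element outside $C$. Take the product of these models, and let $t$ be the tuple of the chosen elements. ∎

Let $\mathcal I$ be the disjoint union of $\mathcal I_1$ and $\mathcal I_0$, with individual names interpreted in $\mathcal I_1$. It satisfies exactly the sentences entailed by $\mathcal K$. Identify its elements with distinct integers and put
$$\varphi(u)=(\chi_u,u,u^2)\in\mathbb R^d,\qquad d=n+2,$$
where $\chi_u\in\{0,1\}^n$ indicates the concept names of $u$. We apply $\varphi$ to pairs componentwise.

Every convex combination $x=\sum_i\lambda_i\varphi(u_i)$ with all $\lambda_i>0$ has two properties.

- **(F1)** For $A\in\mathsf{N_C}\cup\{\top,\bot\}$, we have $x\in\operatorname{conv}\varphi(A^{\mathcal I})$ iff all $u_i\in A^{\mathcal I}$. For a concept name $A$, this holds because the $A$-coordinate of $x$ is $1$ only if that of each $\varphi(u_i)$ is $1$.
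- **(F2)** If $x=\varphi(u)$, then all $u_i=u$. This holds because the last two coordinates give $\sum_i\lambda_i(u_i-u)^2=0$.

**Item 1.** Set $E(a)=\varphi(a^{\mathcal I})$, and $E(X)=\operatorname{conv}\varphi(X^{\mathcal I})$ for $X\in\mathsf{N_C}\cup\mathsf{N_R}\cup\{\top\}$. We claim that
$$E(C)=\operatorname{conv}\varphi(C^{\mathcal I})\qquad\text{for every basic }C.\tag{3}$$
The inclusion $\supseteq$ holds since $E(C)$ is convex and contains $\varphi(C^{\mathcal I})$. For the converse there are two cases.

- Let $x\in E(A\sqcap B)$. Write $x$ as a convex combination, with positive weights, of points $\varphi(u_i)$ with $u_i\in A^{\mathcal I}$. By (F1), all $u_i$ also lie in $B^{\mathcal I}$.
- Let $(x,y)\in E(R)$ and $y\in E(A)$. Write $(x,y)$ in the same way using pairs $(u_i,v_i)\in R^{\mathcal I}$. By (F1), all $v_i$ lie in $A^{\mathcal I}$, so all $u_i$ lie in $(\exists R.A)^{\mathcal I}$.

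By (3) and monotonicity of convex hulls, every sentence true in $\mathcal I$ is true in $E$. By (F2), an element or pair outside a set is mapped outside the hull of its image. Hence every sentence false in $\mathcal I$ is false in $E$.

**Item 2.** Let $\mathcal K$ be tame and put $D=E(\top)$. Define $F$ with domain $\mathbb R^d$ and $F(a)=E(a)$. Let $F(A)=\mathbb R^d$ if $A$ is universal and $F(A)=E(A)$ otherwise. For role names, let
$$F(r)=\operatorname{conv}\Big(\varphi(r^{\mathcal I})\cup\{(x,\varphi(v))\mid x\in\mathbb R^d,\ (t,v)\in r^{\mathcal I}\}\Big).$$
Call the pairs in the second set *new*. By Lemma 4, they exist only if $r$ is total. Every region of $F$ contains the corresponding region of $E$, and $F(A)\cap D=E(A)$.

Call a basic concept *critical* if it is $\exists r^-.A$ with $r$ total. For non-critical $C$ we claim that
$$F(C)=\mathbb R^d\text{ if $C$ is universal},\qquad F(C)=E(C)\text{ otherwise}.\tag{4}$$
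This is immediate for $A$ and $A\sqcap B$. Three cases remain.

- Let $C=\exists R.A$ with $R\in\{r,r^-\}$ and $r$ not total. By tameness $R$ is not total, so $C$ is not universal. Since $F(R)=E(R)\subseteq D\times D$, we get $F(C)=E(C)$.
- Let $C=\exists r.A$ be universal. Then $t$ has an $r$-successor $v\in A^{\mathcal I}$, and the new pairs $(x,\varphi(v))$ give $F(C)=\mathbb R^d$.
- Let $C=\exists r.A$ be non-universal, with $r$ total. Take $(x,y)\in F(r)$ with $y\in F(A)$. Then $y\in D$, so $y\in E(A)$. As $t$ has no $r$-successor in $A^{\mathcal I}$, (F1) shows that no new pair has positive weight in a representation of $(x,y)$. Hence $x\in E(C)$.

*$F$ is a model of $\mathcal K$.* Assertions carry over from $E$. Consider a concept inclusion $C\sqsubseteq C'$ in $\mathcal T$. By tameness, $C$ is not critical. If $C$ is universal, so is $C'$, and then $C'$ is not critical because no inverse is total. Both regions are $\mathbb R^d$ in this case. Otherwise,
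$$F(C)=E(C)\subseteq E(C')\subseteq F(C').$$
Now consider $r\sqsubseteq R$ in $\mathcal T$. If $r$ is not total, then $F(r)=E(r)\subseteq E(R)\subseteq F(R)$. If $r$ is total, then $R$ is total and hence a role name. Each generating pair of $F(r)$ is then a generating pair of $F(R)$.

*$F$ is strongly KB-faithful.* Let $v$ be an element of $\mathcal I_1$. The successors of $t$ lie in $\mathcal I_0$, so (F2) gives, for all $x$,
$$(x,\varphi(v))\in F(r)\iff(x,\varphi(v))\in E(r).\tag{5}$$
Thus $F$ and $E$ agree on roles between images of elements of $\mathcal I_1$. They also agree on the basic concepts of these images, by (4) for non-critical concepts and by (5) for critical ones. Every non-entailed sentence is violated by elements of $\mathcal I_1$. Their images violate it in $E$, and therefore in $F$.

Finally, (F2) was used only for faithfulness. Taking $\varphi(u)=\chi_u$ thus gives models of dimension $n$ in both items. ∎

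### B.2 Proof of Theorem 3

Use concept names $A_1,\dots,A_n$ and individual names $b_1,\dots,b_{n+3},p,q,z$. For $1\le j\le n$, put $S_j=\{b_{j+1},\dots,b_{n+3}\}$.

The TBox contains $A_2\sqcap A_3\sqsubseteq A_1$ and, for each $j\le n$,
$$\exists r_j.A_j\sqsubseteq A_2,\qquad \exists r'_j.A_j\sqsubseteq A_3,\qquad \exists s_j.A_1\sqsubseteq A_j.$$
The ABox contains $h(b,b')$ for all distinct $b,b'\in S_n$. For each $j\le n$ and $b\in S_j$, it also contains $A_j(b)$ and
$$\begin{array}{lll}
r_j(p,b_j),& r_j(q,b),& r_j(z,b),\\
r'_j(p,b),& r'_j(q,b_j),& r'_j(z,b),\\
s_j(b_j,p),& s_j(b_j,q),& s_j(b,z).
\end{array}$$

Read the ABox as an interpretation and add $A_3(p)$, $A_2(q)$, $A_1(z)$, $A_2(z)$ and $A_3(z)$. The concepts $A_2\sqcap A_3$, $\exists r_j.A_j$, $\exists r'_j.A_j$ and $\exists s_j.A_1$ then have extensions $S_3\cup\{z\}$, $\{q,z\}$, $\{p,z\}$ and $S_j$, respectively. So this is a model, and no assertion $A_j(b_j)$ or $h(b,b)$ is entailed.

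Let $E$ be any relativized model, and identify individual names with their vectors.

*Claim: if $b_j\in\operatorname{aff}S_j$, then $b_j\in E(A_j)$.* Let $g$ be the average of $b_{j+1},\dots,b_{n+3}$, and put $x_\lambda=\lambda b_j+(1-\lambda)g$. Substituting an affine expression for $b_j$ shows that $x_\lambda\in\operatorname{conv}S_j\subseteq E(A_j)$ for all sufficiently small $\lambda>0$.

Suppose that $x_\lambda\in E(A_j)$ with $0<\lambda\le\frac12$, and let $y=\lambda p+\lambda q+(1-2\lambda)z$. By convexity,
$$\begin{aligned}
(y,x_\lambda)&=\lambda(p,b_j)+\lambda(q,g)+(1-2\lambda)(z,g)\in E(r_j),\\
(y,x_\lambda)&=\lambda(p,g)+\lambda(q,b_j)+(1-2\lambda)(z,g)\in E(r'_j),\\
(x_{2\lambda},y)&=\lambda(b_j,p)+\lambda(b_j,q)+(1-2\lambda)(g,z)\in E(s_j).
\end{aligned}$$
The first two lines give $y\in E(A_2)\cap E(A_3)\subseteq E(A_1)$. The third then gives $x_{2\lambda}\in E(A_j)$. Starting from $\lambda=2^{-m}$ for large $m$ and doubling, we reach $b_j=x_1\in E(A_j)$. This proves the claim.

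**Item 1.** Let $E$ be strongly ABox-faithful. If the three points of $S_n$ were collinear, one of them, $b$, would lie in the convex hull of the other two, and $E$ would satisfy $h(b,b)$. Hence $\operatorname{aff}S_n$ has dimension $2$. By the claim, each of $b_n,\dots,b_1$ in turn raises the dimension of the affine hull by one. So $d\ge n+2$.

**Item 2.** For each $j\le n$, add $w_j(p,b_j)$ and $\exists w_j.A_j\sqsubseteq\bot$ with $w_j$ fresh. The classical model above extends to this KB. Every relativized model now falsifies each $A_j(b_j)$, so the claim gives $d\ge n$. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** Section 2.2 establishes soundness and the equivalence of the properties in the second row. Theorem 2 gives the first and last columns. It also gives full ABox-expressiveness, since ABoxes are tame.

Every KB without $\bot$ has a convex model in which all regions are the whole space. For the languages with both inverses and $\bot$, the KB $\mathcal K_0$ refutes completeness.

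The remaining negative entries follow from (1). Every convex model of $\mathcal T_0\cup\{P(a)\}$ satisfies $A(b)$, and every convex model of $\mathcal T_0$ satisfies $P\sqsubseteq B$ or $B\sqsubseteq A$. The classical model in Example 1 falsifies all three sentences. So, for every language containing $\mathcal{ELI}$, convex models are neither able to be strongly ABox-faithful nor fully TBox-expressive. Each other property in the last two rows implies one of these two. ∎

**Proof of Proposition 1.** For expressiveness, let $\mathcal K,\mathcal K'$ be as in the definition. Introduce a fresh name $A_C$ for each subconcept $C$ occurring in them. Add to $\mathcal K$ normalized axioms making $A_C$ equivalent to $C$, using the names of its immediate subconcepts. In both KBs, replace each original concept inclusion $C\sqsubseteq C'$ by $A_C\sqsubseteq A_{C'}$.

Every model of the original $\mathcal K$ expands to a model of the new one, so the members of $\mathcal K'$ remain non-entailed. Apply Theorem 2 and forget the fresh names.

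For the second statement, let $E$ be any relativized model of the empty KB, of dimension $d$. Put $D_0=A$ and $D_{j+1}=\exists r.D_j$. Let $C$ be the conjunction of $D_1,\dots,D_{d+2}$, and let $C_i$ be that conjunction with $D_i$ omitted. Consider
$$\alpha_d:\qquad \exists r.C_1\sqcap\dots\sqcap\exists r.C_{d+2}\sqsubseteq\exists r.C.$$
If $x$ belongs to the left-hand side in $E$, then any $d+1$ of the $d+2$ convex sets
$$\{y\mid(x,y)\in E(r)\}\cap E(D_j),\qquad 1\le j\le d+2,$$
have a common point. By Helly's theorem they all do, so $E\models\alpha_d$.

However, $\alpha_d$ is not valid. Take a tree whose root has $r$-successors $y_1,\dots,y_{d+2}$. For each $j\in\{1,\dots,d+2\}\setminus\{i\}$, attach to $y_i$ a separate $r$-path of length $j$. Let $A$ hold exactly at the leaves. Then $y_i$ belongs to $C_i$ but not to $D_i$, so the root violates $\alpha_d$. ∎
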